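# How Much Information Survives Average Pooling: Class Activation Maps as Mutual Information Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained with cross-entropy can estimate the mutual information between image and label if its logits are unrestricted. A class activation map exists because they are restricted: each logit is a sum of local scores. We determine the worst-case cost of this restriction for an $s\times s$ object at an unknown position in an independent background. If the receptive field has side $r\ge 2s-1$, the cost tends to exactly one nat as the image grows. For $s\le r\le 2s-2$, the fraction of the information that can be guaranteed is exactly $1/\lceil s/(r-s+1)\rceil$, up to an additive term depending only on $s$. Thus a receptive field that just contains the object may keep only a fraction $1/s$, and falling one pixel short of $2s-1$ may lose half. The guarantees hold for any number of labels and any object appearance.

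## 1 Introduction

Qin, Kim and Gedeon [1] interpret a softmax classifier as an estimator of the mutual information (MI) between input and label. They use this view to derive infoCAM, a refinement of the class activation map (CAM) [2].

The two steps rely on different architectures. Consistency of the estimator is proved by universal approximation. The map requires global average pooling followed by a linear layer, so that each logit is a sum over locations. With a bounded receptive field, such a network is not a universal approximator.

We therefore ask how much of the MI can be estimated by a classifier that has a CAM. We study the setting for which the map is intended: one object at an unknown position. One might expect little to be lost once the receptive field contains the object. Indeed, log-sum-exp pooling is then exact. For average pooling this expectation is false. A sum of local scores cannot always tell independent evidence from the same evidence seen through several windows.

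Our contributions are the following.

- We construct a map, based on the Euler characteristic, that loses at most $1+o(1)$ nats when $r\ge 2s-1$.
- For $s\le r\le 2s-2$, we construct a classifier that keeps a fraction $1/k$ of the MI, where $k=\lceil s/(r-s+1)\rceil$, up to an additive term independent of the image size.
- We prove that the one nat, the threshold $2s-1$ and each fraction $1/k$ are optimal.

## 2 Preliminaries

This section fixes the image model and recalls the variational estimator. Logarithms are natural, and $\|\cdot\|$ is the maximum norm.

### 2.1 Notation

An image assigns a symbol from a finite alphabet to each pixel of $V=\{1,\dots,n\}^2$, where $n\ge s$. For $t\in\mathbb Z^2$, the *box* at $t$ is $B_t=t+\{0,\dots,s-1\}^2$. Let $\mathcal T=\{t:B_t\subseteq V\}$ and $N=|\mathcal T|=(n-s+1)^2$.

A *task* consists of a prior $P(y)$ on a finite label set, a background distribution of full support on the alphabet, and an arbitrary distribution $P_y$ on $s\times s$ patches for each label. We draw the label $Y$ and, independently, a uniform position $T\in\mathcal T$. The image $X$ has a patch drawn from $P_Y$ on $B_T$ and independent background pixels elsewhere. We write $P_0$ and $\mathbb E_0$ for the law and expectation of a pure background image.

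A *window* is an $r\times r$ square of $\mathbb Z^2$ that meets $V$. Pixels outside $V$ carry a special padding symbol. A *CAM classifier with receptive field $r$* has logits

$$f_y(x)=b_y+\sum_{W}\varphi_y(x_W),\tag{1}$$

where the sum is over windows and the functions $\varphi_y$ are arbitrary. The summands form the CAM of label $y$. This is the class realised by convolutional networks of unrestricted width with global average pooling and a linear last layer. The total infoCAM intensity is a linear combination of logits, so it also has the form (1).

### 2.2 Variational Bounds under Pooling

The probability-corrected softmax estimator of [1] is

$$\hat I(f)=\mathbb E\Big[f_Y(X)-\log\sum_yP(y)e^{f_y(X)}\Big]\le I:=I(X;Y).$$

The gap $I-\hat I(f)$ is the excess cross-entropy of the prediction proportional to $P(y)e^{f_y}$. We study

$$I_r=\sup\{\hat I(f): f\text{ has the form (1)}\}.$$

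Let $L_y(x)=P(x\mid y)/P_0(x)$ and $\bar L=\sum_yP(y)L_y$. Put $D=\mathbb E\log L_Y(X)$ and $\bar D=\mathbb E\log\bar L(X)$, so that $I=D-\bar D$. For any positive function $g$, Jensen's inequality applied to $g/\bar L$ gives

$$\mathbb E\log g(X)\le\bar D+\log\mathbb E_0\,g.\tag{2}$$

Fix a label $y$. For $R\subseteq B_t$, let $\rho_t(R)$ be the likelihood ratio of $x_{R\cap V}$ under an object of class $y$ at $t$, against background. In particular, $\rho_t(\emptyset)=1$. For $R'\subseteq R$, averaging $\rho_t(R)$ over background pixels in $R\setminus R'$ gives $\rho_t(R')$. Finally, let

$$w_t=\rho_t(B_t)/N\quad(t\in\mathcal T),\qquad\text{so that}\qquad L_y=\sum_{t\in\mathcal T}w_t.$$

## 3 CAM Classifiers as MI Estimators

We treat wide and narrow receptive fields separately. The main text outlines the arguments, and the appendix contains the complete proofs.

### 3.1 Pooling with a Wide Receptive Field

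For a set $\sigma$ of pixels, define

$$\psi(\sigma)=\log\Big(1+\sum_{t\in\mathcal T:\,B_t\supseteq\sigma}w_t\Big).$$

With $e_1,e_2$ the unit vectors, the *Euler map* of label $y$ has intensity

$$M_y(v)=\psi(\{v\})-\psi(\{v,v+e_1\})-\psi(\{v,v+e_2\})+\psi(v+\{0,1\}^2).\tag{3}$$

Every box involved contains $v$, and the padding reveals which boxes lie in $V$. Hence $M_y(v)$ is a fixed function of the square of side $2s-1$ centred at $v$.

**Theorem 1.** *Let $r\ge2s-1$. For every task, the logits $f_y=\sum_vM_y(v)$ satisfy*

$$I_r\ge\hat I(f)\ge I-1-\frac{46s^2}{N}.$$

*Outline.* Summing (3) counts vertices minus edges plus faces. The logit is therefore an averaged Euler characteristic of a random union of candidate boxes, that is, components minus holes. Different components use disjoint pixels, which bounds the normalising term by one nat. Holes are rare under the true label, because the true box tends to fill them.

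### 3.2 Pooling with a Narrow Receptive Field

For $r\le 2s-2$, the Euler map no longer fits in a window. A window contains $h\times h$ boxes, and we set

$$h=r-s+1,\qquad k=\lceil s/h\rceil.$$

**Theorem 2.** *Let $s\le r\le2s-2$. For every $n$ and every task,*

$$I_r\ge\frac Ik-400\,s^2\log s.$$

*Outline.* We apply inclusion–exclusion to local evidence and read the result column by column, moving outwards from the object. Evidence in the object's own band of columns is counted once. In any other column it is counted at most $k$ times, since it splits into $k$ families that each use disjoint pixels. Dividing the logits by $k$ compensates for the repetition.

## 4 Impact of the Receptive Field on Estimation

We next show that the leading constants in both theorems are best possible.

**Theorem 3.** *The following statements hold even if $\varphi_y$ in (1) may depend on the position of the window.*

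*(a) For all $n,s,r$, the supremum of $I-I_r$ over tasks is at least $1-24r^2/N$.*

*(b) Let $s\le r\le2s-2$ and $\varepsilon>0$. There is $c=c(s,r,\varepsilon)$ such that, for every $n\ge c$ and every prime $q\ge c$, some task with at most $q^c$ labels has*

$$I\ge\log q-\log(cN)\qquad\text{and}\qquad I_r\le\Big(\frac1k+\varepsilon\Big)\log q.$$

*(c) If $r<s$, there are tasks with $I_r=0$ and $I$ arbitrarily large.*

*Outline.* In (a), local statistics cannot distinguish exactly one object from an approximately Poisson number of objects. In (b), each object reveals one parity check on the label. A wrong label can satisfy many overlapping checks while meeting only about $1/k$ as many independent constraints, and no window sees the dependence.

**Corollary.** *Fix $s$ and $r\ge s$. The largest $\alpha$ for which $\alpha I-I_r$ is bounded above, over all tasks and image sizes, is*

$$\alpha=\frac1{\lceil s/(r-s+1)\rceil}.$$

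*For $r<s$ it is $0$. For $r\ge2s-1$, the worst-case loss is $\sup(I-I_r)=1+O(r^2/N)$.*

*Proof.* Combine Theorems 1–3, letting $q\to\infty$ in Theorem 3(b). When $k=1$, no $\alpha>1$ is possible because $I_r\le I$ and $I$ is unbounded. ∎

For an object of side $s=12$, the fractions are as follows.

| Receptive field $r$ | $\le 11$ | 12 | 13 | 14 | 15–16 | 17–22 | $\ge 23$ |
|---|---|---|---|---|---|---|---|
| Fraction $\alpha$ | 0 | 1/12 | 1/6 | 1/4 | 1/3 | 1/2 | 1 |

## 5 Conclusion

In this model, a classifier can have a CAM and estimate MI with uniformly bounded error precisely when $r\ge2s-1$. Below that threshold, the guaranteed fraction descends through reciprocals of integers.

The closest work is [1], whose consistency theorem concerns unrestricted logits. The quantity $I_r$ is an instance of usable information [3], and BagNets [4] are practical classifiers of the form (1). Weaknesses of average pooling motivated log-sum-exp pooling [5] and are studied experimentally in [6]. The convergence rates in [7, 8] assume that the posterior already has a pooled form. We know of no earlier sharp bound on the information that average pooling loses on an object at an unknown position.

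Several tools are borrowed. Inclusion–exclusion over overlapping regions goes back to Kikuchi [9]. The local computability of the Euler characteristic is classical [10], and Baryshnikov and Ghrist [11] integrate it to count targets. Lemma 1 combines the random-order proof of the Caro–Wei bound with an inequality of Sah, Sawhney, Stoner and Zhao [12]. Lemma 6 uses the idea behind the minimum information principle [13]. The parity checks come from Reed–Solomon codes, as in Shamir's secret sharing [14].

The results concern population cross-entropy with an independent background. They do not address training or top-1 accuracy. The error constants are not optimised, and Theorem 2 is informative only when the MI, and hence the label set, is very large. The hard tasks are algebraic, so natural images may lose much less.

# Supplementary Materials

## A Proofs

### A.1 The Euler Map

Fix a label $y$, and write $K=\sum_vM_y(v)$. Let $Q_t=t+[0,s-1]^2\subset\mathbb R^2$. Two such squares meet exactly when their boxes share a pixel.

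For $\omega\subseteq\mathcal T$, the set $U(\omega)=\bigcup_{t\in\omega}Q_t$ is a planar cubical complex. Its Euler characteristic is $\beta_0(\omega)-\beta_1(\omega)$. Here $\beta_0$ counts components, and $\beta_1$ counts *holes*, the bounded components of the complement.

Given the image, assign each $t\in\mathcal T$ an independent exponential clock of rate $w_t$. Let $\omega_u$ be the set of clocks that have rung by time $u$. For a function $g$ with $g(\emptyset)=0$, define

$$\langle g\rangle=\int_0^\infty\mathbb E_{\rm clocks}\,g(\omega_u)\,\frac{e^{-u}}u\,du.$$

Frullani's identity states that $\int_0^\infty(1-e^{-uw})e^{-u}u^{-1}du=\log(1+w)$. Thus $\psi(\sigma)$ is $\langle\cdot\rangle$ applied to the indicator that some box of $\omega$ contains $\sigma$. Summing (3) gives

$$K=\langle\beta_0\rangle-\langle\beta_1\rangle\ge\log(1+L_y)-\langle\beta_1\rangle.\tag{4}$$

For distinct $a,b$, the bound $1-e^{-uw}\le uw$ gives

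$$\langle\mathbf 1_{a\in\omega}\rangle\le w_a,\qquad\langle\mathbf 1_{a,b\in\omega}\rangle\le w_aw_b.\tag{5}$$

**Lemma 1.** $\mathbb E_0\,e^K\le e$.

*Proof.* Let $w_t^+$ be the sum of $w_a$ over all $a$ with $Q_a\cap Q_t\ne\emptyset$, including $a=t$. The earliest square of a component of $U(\omega_u)$ rings before every other square that meets it. The probability that $t$ does so by time $u$ is $(w_t/w_t^+)(1-e^{-uw_t^+})$. Hence

$$K\le\langle\beta_0\rangle\le\sum_{t:\,w_t>0}\frac{w_t}{w_t^+}\log(1+w_t^+).\tag{6}$$

Theorem 1.7 of [12] states that, for a finite graph with degrees $d_v$ and any $\lambda>0$,

$$\sum_{S\text{ independent}}\lambda^{|S|}\ge\prod_v\big(1+(d_v+1)\lambda\big)^{1/(d_v+1)}.$$

Suppose that each $w_t/\lambda$ is an integer. Replace $t$ by a clique on $w_t/\lambda$ vertices, and join two cliques completely when their squares meet. For this graph, the theorem bounds the right side of (6) by $\log\Xi$, where

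$$\Xi=\sum_S\prod_{t\in S}w_t$$

and $S$ ranges over subsets of $\mathcal T$ with pairwise disjoint boxes. Continuity extends the bound to all nonnegative weights.

Under $P_0$, the weights of disjoint boxes are independent with mean $1/N$. Therefore $\mathbb E_0\Xi\le(1+1/N)^N\le e$. ∎

Call $a,b$ *near* if $s\le\|a-b\|\le2s-2$. Near boxes are disjoint. Each position has at most $(4s-3)^2-(2s-1)^2\le12s^2$ near positions.

**Lemma 2.** *Adding one square increases $\beta_1$ by at most $3$. Moreover, $\beta_1(\omega)$ is at most the number of unordered near pairs in $\omega$.*

*Proof.* By Mayer–Vietoris, adding $Q_t$ to a union $U$ increases $\beta_1$ by at most $(c-1)_+$, where $c$ is the number of components of $U\cap Q_t$. Every square meeting $Q_t$ does so in a rectangle containing a corner of $Q_t$. Thus $c\le4$.

For the second claim, add the squares in nondecreasing order of their second coordinate. An earlier square meeting $Q_t$ contains one of its two bottom corners, so $c\le2$.

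If $c=2$, choose earlier squares $Q_a$ and $Q_b$ containing the left and right bottom corners, and charge $t$ to $\{a,b\}$. These squares do not cover the bottom edge of $Q_t$, so a horizontal gap separates them. Both meet $Q_t$, so they are near.

Suppose a later $t'$ were charged to the same pair. Then $t_2\le t'_2\le a_2+s-1\le t_2+s-1$, and $Q_t$ spans the gap. So $Q_a,Q_t,Q_b$ cover the bottom edge of $Q_{t'}$, which contradicts $c=2$ at that step. Each pair is therefore charged at most once. ∎

**Lemma 3.** $\mathbb E[\langle\beta_1\rangle\mid Y=y]\le46s^2/N$.

*Proof.* Let $\kappa_t(\omega)$ count the holes of $U(\omega)$ contained in $Q_t$. Every other hole contains a hole of $U(\omega\cup\{t\})$. Hence

$$\beta_1(\omega)\le\beta_1(\omega\cup\{T\})+\kappa_T(\omega).$$

*The first term.* Split $\omega$ into $\omega^0,\omega^1,\omega^2$ according to whether $\|t-T\|$ is below $s$, between $s$ and $2s-2$, or above $2s-2$.

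Nearest-point projection onto $Q_T$ maps each square of $\omega^0$ into itself. So $U(\omega^0\cup\{T\})$ deformation retracts onto $Q_T$ and has no holes. It is also disjoint from $U(\omega^2)$. Lemma 2 gives

$$\beta_1(\omega\cup\{T\})\le3|\omega^1|+\#\{\text{near pairs in }\omega^2\}.$$

All boxes counted on the right consist of background pixels. By (5), the expectation of $\langle\cdot\rangle$ applied to the right side is at most

$$3\cdot\frac{12s^2}N+\frac{6s^2N}{N^2}=\frac{42s^2}N.$$

*The second term.* Say that $a$ *faces* $b$ if $s\le b_1-a_1\le2s-2$ and $|a_2-b_2|\le s-1$. There are at most $2s^2N$ such ordered pairs.

Let $J$ be the intersection of the vertical ranges of $Q_a$ and $Q_b$. A *rung* of $(a,b)$ is an open horizontal segment from the right side of $Q_a$ to the left side of $Q_b$, at a height in $J$. It is *free* if it misses $U(\omega)$.

The length of $J$ is at most $s-1$. A square that meets a rung lying between two other rungs must therefore meet one of those two. Consequently, the free rungs of a pair have an interval of heights and lie in a single component of the complement.

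In a hole contained in $Q_t$, any maximal horizontal segment is a free rung of a facing pair in $\omega$. It follows that

$$\kappa_t(\omega)\le\#\{(a,b)\text{ facing}:a,b\in\omega,\ Q_t\text{ contains a free rung of }(a,b)\}.$$

Fix a facing pair. If $Q_t$ contains a rung, then $t\notin\{a,b\}$, and the heights of the rungs it contains form an interval $J_t$ containing an endpoint of $J$. These $t$ can thus be split into two lists, each satisfying $J_{t^1}\supseteq J_{t^2}\supseteq\cdots$.

If $Q_{t^i}$ contains a free rung, none of $t^1,\dots,t^i$ has rung. For each list, comparison with an integral gives

$$\sum_iw_{t^i}\exp\Big(-u\sum_{l\le i}w_{t^l}\Big)\le\int_0^\infty e^{-uz}\,dz=\frac1u.$$

The clocks of $a$ and $b$ are independent of these clocks. Therefore

$$\sum_tw_t\langle\kappa_t\rangle\le\sum_{(a,b)\text{ facing}}\int_0^\infty u^2w_aw_b\,\frac2u\,\frac{e^{-u}}u\,du=2\sum_{(a,b)\text{ facing}}w_aw_b.$$

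Given $Y=y$, the pair $(X,T)$ has law $P_0(x)w_t(x)$. Hence

$$\mathbb E[\langle\kappa_T\rangle\mid Y=y]=\mathbb E_0\sum_tw_t\langle\kappa_t\rangle\le\frac{4s^2}N.$$

Adding the two bounds proves the lemma. ∎

**Proof of Theorem 1.** Equation (4) and Lemma 3 give $\mathbb Ef_Y(X)\ge D-46s^2/N$. Equation (2) and Lemma 1 give $\mathbb E\log\sum_yP(y)e^{f_y(X)}\le\bar D+1$. Subtracting proves the claim. ∎

### A.2 Narrow Receptive Fields

Here $s\le r\le2s-2$, so $s,k\ge2$. Intervals and rectangles are subsets of $\mathbb Z$ and $\mathbb Z^2$, and may be empty. We again fix a label and omit it from the notation.

A *probe* is a pair $(t,R)$ with $t\in\mathbb Z^2$ and $R\subseteq B_t$ a nonempty rectangle. It lies *in* $A$ if $R\subseteq A$. A window holds at most $m=r^2s^4$ probes. There are $N'=(n+r-1)^2\le9s^2N$ windows. Set $\Gamma=m(m+1)N'$.

For a rectangle $A$, define

$$d(A)=\log\max\Big\{1,\ \max_{(t,R)\text{ in }A}\frac{\rho_t(R)}\Gamma\Big\}.$$

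This function is monotone in $A$ and vanishes when $A$ misses $V$. For rectangles $A'\subseteq A$, define

$$g(A|A')=\sum_{(t,R)\text{ in }A}\frac{\rho_t(R)}{\max\{\Gamma,\rho_t(R\cap A')\}},\qquad
\bar g(A|A')=\sum_{(t,R)\text{ in }A}\min\Big\{1,\frac{\rho_t(R\cap A')}\Gamma\Big\}.$$

Averaging $g$ over background pixels in $A\setminus A'$ gives $\bar g$. Each denominator in $g$ is at most $\Gamma e^{d(A')}$, so

$$0\le d(A)-d(A')\le\log\big(1+g(A|A')\big).\tag{7}$$

We use two local penalties, $\delta$ and $\gamma$. With $A$ ranging over rectangles, let

$$\delta_t(W)=\max_{A\subseteq W}\big[d(A)-d(A\cap B_t)\big],\qquad\delta(W)=\min_{t\in\mathbb Z^2}\delta_t(W),$$

$$\gamma(W)=\log\Big(1+m\min\Big\{1,\ \Gamma^{-1}\Big(1+\sum_{(t,R)\text{ in }W}\rho_t(R)\Big)\Big\}\Big).$$

For $A'\subseteq A\subseteq W$, these definitions imply

$$\log\big(1+\bar g(A|A')\big)\le\gamma(W).\tag{8}$$

Let $W^1,W^2,W^{12}$ denote $W$ without its right column, its top row, and both. Define

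$$K=\sum_W\big[d(W)-d(W^1)-d(W^2)+d(W^{12})\big],\qquad F=K-\sum_W\big[6\delta(W)+k\gamma(W)\big].$$

Each summand is a fixed function of the padded window. Our logits are $f_y=F_y/k$, which have the form (1).

**Lemma 4.** *With $a=9s^2\log(1+m)+1$,*

$$\mathbb EF_Y(X)\ge D-(8+k)a-\log(1+4s^2\Gamma/N).$$

*Proof.* Replace each $d(A)$ in $K$ by $d(A\cap B_T)$. A summand then vanishes unless the top right pixel of $W$ lies in $B_T$. Since $r\ge s$, the remaining summands telescope to $d(B_T)$. Undoing the replacement costs at most $2\delta_T(W)$ per window. As $\delta\le\delta_T$,

$$F\ge d(B_T)-\sum_W\big[8\delta_T(W)+k\gamma(W)\big].$$

Condition on $Y$, $T$ and $X_{B_T}$. By (7), $\delta_T(W)\le\log(1+g(W|W\cap B_T))$.

At most $9s^2$ windows meet $B_T$. For each of them, $\delta_T(W)$ and $\gamma(W)$ have conditional means at most $\log(1+m)$. For any other window, both means are at most $m(m+1)/\Gamma=1/N'$. So each of $\sum_W\delta_T(W)$ and $\sum_W\gamma(W)$ has mean at most $a$.

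Under the same conditioning, the mean of $L_Y$ is

$$\frac1N\sum_{t\in\mathcal T}\rho_t(B_t\cap B_T)\le\Big(1+\frac{4s^2\Gamma}N\Big)e^{d(B_T)}.$$

Jensen's inequality gives $D\le\mathbb E\,d(B_T)+\log(1+4s^2\Gamma/N)$, which completes the proof. ∎

A *band* is an interval of $r$ columns.

**Lemma 5.** *There are positive functions $G_C$, one for each band $C$ and depending only on its pixels, with $\sum_C\mathbb E_0(G_C-1)_+\le1$ and the following property. For every band $C_0$, there is a positive function $O$ such that*

$$F\le\log G_{C_0}+k\log O,\qquad\mathbb E_0[O\mid\text{pixels in }C_0]\le1.$$

*Proof.* For an interval $C$ of columns, put

$$K(C)=\sum_{j\in\mathbb Z}\big[d(C\times[j-r+1,j])-d(C\times[j-r+1,j-1])\big].$$

For a band $C\ne C_0$, obtain $C^-$ by deleting its right column if $C$ is a right translate of $C_0$, and its left column otherwise. The map $C\mapsto C^-$ is a bijection onto the intervals of $r-1$ columns. Hence

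$$K=K(C_0)+\sum_{C\ne C_0}\big[K(C)-K(C^-)\big].\tag{9}$$

Within a band, write $W_j=C\times[j-r+1,j]$. Products and penalty sums below run over those $j$ for which $W_j$ meets $V$.

*The central band.* For any band $C$, let $g_j=g(W_j|W_j^2)$, with corresponding average $\bar g_j$, and set

$$G_C=\prod_j\frac{1+g_j}{1+\bar g_j}.$$

Averaging out the rows from the top gives $\mathbb E_0G_C=1$. Also $G_C\ge1-\sum_j\bar g_j$ and $\mathbb E_0\bar g_j\le m/\Gamma$. Thus

$$\sum_C\mathbb E_0(G_C-1)_+=\sum_C\mathbb E_0(1-G_C)_+\le N'm/\Gamma\le1.$$

By (7) and (8),

$$K(C)\le\log G_C+\sum_j\gamma(W_j).\tag{10}$$

*The other bands.* Fix $C\ne C_0$. For an interval $J$ of rows, let

$$\Delta(J)=d(C\times J)-d(C^-\times J)\ge0.$$

Then $K(C)-K(C^-)=\sum_j\mu_j$, where $\mu_j=\Delta([j-r+1,j])-\Delta([j-r+1,j-1])$.

Write $\eta_j=\delta(W_j)$, and let $J_j^*$ be the row interval of a box attaining this minimum. For intervals $J,J'\subseteq[j-r+1,j]$, the definition of $\delta$ gives

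$$J\cap J_j^*=J'\cap J_j^*\quad\Longrightarrow\quad|\Delta(J)-\Delta(J')|\le2\eta_j.\tag{11}$$

Call $j$ *active* if $W_j$ meets $V$ and $j\in J_j^*$. If $W_j$ misses $V$, then $\eta_j=0$ and $\Delta$ vanishes on its row intervals. Every inactive $j$ therefore has $\mu_j\le2\eta_j$.

For every $j$ and every $z\in[j-r+1,j-s+1]$, we have

$$\mu_j\le\Delta([z,j])-\Delta([z,j-1])+4\eta_j.\tag{12}$$

Indeed, if $j$ is inactive, both differences are within $2\eta_j$ of zero. If $j$ is active, $J_j^*$ has no row below $j-s+1$, so (11) applies to each of the two terms.

Let $j_1$ be the largest active index. Let $j_{i+1}$ be the largest active index that is at most $j_i-h$, for as long as one exists. The blocks $(j_i-h,j_i]$ are disjoint and cover all active indices.

Throughout block $i$ we may use $z=j_i-r+1$ in (12). The differences telescope to

$$\Delta([z,j_i])-\Delta([z,j_i-h])\le\Delta([j_i-s+1,j_i])+2\eta_{j_i},$$

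where we used $\Delta\ge0$ and (11). Define

$$g'_j=g\big(C\times[j-s+1,j]\ \big|\ C^-\times[j-s+1,j]\big),$$

with corresponding average $\bar g'_j$. Summing the bounds and applying (7) yields

$$K(C)-K(C^-)\le\sum_i\log(1+g'_{j_i})+6\sum_j\eta_j.$$

Split the indices $j_i$ into $k$ classes according to $i\bmod k$. Within a class they are at least $kh\ge s$ apart. Hence the product of $1+g'_{j_i}$ over any one class is at most

$$\Xi_C=\sum_S\prod_{j\in S}g'_j,$$

where $S$ ranges over all sets of window indices with mutual distances at least $s$.

For a fixed $S$, the factors use disjoint pixels of the column $C\setminus C^-$. The background average of $\Xi_C$ over that column is therefore at most $\prod_j(1+\bar g'_j)$. So $O_C=\Xi_C/\prod_j(1+\bar g'_j)$ has average at most $1$ over that column, whatever the other pixels are. By (8),

$$K(C)-K(C^-)\le k\log O_C+\sum_j\big[6\delta(W_j)+k\gamma(W_j)\big].\tag{13}$$

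*Combining the bands.* Let $O=\prod_{C\ne C_0}O_C$, where bands missing $V$ contribute $1$. Equations (9), (10) and (13) give the pointwise bound on $F$. Averaging out the columns outside $C_0$, outermost first, gives the bound on the conditional mean. ∎

**Proof of Theorem 2.** Apply Lemma 5 to every label, with $C_0=[T_1,T_1+r-1]$. Given $T$ and the pixels in this band, all other pixels are independent background. Conditional Jensen's inequality, followed by concavity of $z^{1/k}$, gives

$$\mathbb E\log\sum_yP(y)e^{f_y}\le\mathbb E\log\sum_yP(y)G_{y,C_0}^{1/k}\le\frac1k\,\mathbb E\log\sum_yP(y)G_{y,C_0}.$$

We have $G_{y,C_0}\le1+\sum_C(G_{y,C}-1)_+$. The right side does not depend on $T$ and has $P_0$-mean at most $2$. By (2), the last display is at most $(\bar D+\log2)/k$. Together with Lemma 4,

$$\hat I(f)\ge\frac Ik-\frac{(8+k)a+\log(2+8s^2\Gamma/N)}k.$$

Since $s\ge2$, we have $m+1\le s^8$. Hence $a\le72s^2\log s+1$ and $2+8s^2\Gamma/N\le s^{27}$. Since $k\ge2$, the error is at most

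$$360s^2\log s+5+13.5\log s\le400s^2\log s.\qquad∎$$

### A.3 The Hard Tasks

In this subsection, $f$ may use a different local function in each window. For a distribution $\nu$ on $\mathbb F_q^\Lambda$, let $\operatorname{def}(\nu)=|\Lambda|\log q-H(\nu)$. This is a convex function of $\nu$.

**Lemma 6.** *Let $\Lambda\subseteq V$, and let $U$ be a function of the label that is uniform on $\mathbb F_q^\Lambda$. Suppose $X_\Lambda=U+\xi$, where $\xi\sim\nu$ is independent of the label, and all other pixels are independent and uniform on $\mathbb F_q$. Then $I=\operatorname{def}(\nu)$. If $\nu'$ has the same marginal as $\nu$ on $\Lambda\cap W$ for every window $W$, then $\hat I(f)\le\operatorname{def}(\nu')$.*

*Proof.* The image is uniform for every $\nu$, so $H(X)-H(X\mid Y)=\operatorname{def}(\nu)$. Replacing $\nu$ by $\nu'$ preserves the law of $X$ and of each pair $(X_W,Y)$. It therefore preserves both terms of $\hat I(f)$. The variational bound for the new distribution finishes the proof. ∎

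We also use the following fact. If $Z$ is independent of $Y$, then $\hat I(f)$ is the average of its values conditional on $Z=z$, and each value is at most $I(X;Y\mid Z=z)$.

**Proof of Theorem 3(a).** Put $\theta=r^2/N$. We may assume $\theta\le1/24$.

*The task.* A pixel is a pair consisting of a key in $\{1,\dots,\ell\}$ and a value in $\mathbb F_q$. The background is uniform, and the label is uniform on $\mathbb F_q^\ell$. For label $y$, the object's corner pixel, at $T$, is $(i,y_i)$ with $i$ uniform. Its other pixels are background.

The array $Z$ of keys is part of the image and is independent of $(Y,T)$. Hence $I=I(X;Y\mid Z)$. With probability tending to one as $\ell\to\infty$, the keys are distinct.

Given distinct keys, Lemma 6 applies to the values, with $\Lambda=\mathcal T$ and $U_t=Y_{Z_t}$. The noise is zero at one uniform position and uniform elsewhere.

More generally, let $\xi$ be zero on a random set $S\subseteq\mathcal T$ and uniform elsewhere. As $q\to\infty$, its zero set equals $S$ with probability tending to one. Thus $H(S\mid\xi)\to0$, and its law has

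$$\operatorname{def}=\mathbb E|S|\log q-H(S)+o(1).$$

Suppose $\Pr(t\in S)=1/N$ for all $t$, and no window ever contains two points of $S$. This noise has the same window marginals as the true noise. The conditional loss is then at least $H(S)-\log N-o(1)$, uniformly in $f$. For other key arrays it is nonnegative. It remains to find such an $S$ with large entropy.

*The random set.* Let $S_0$, with law $\pi_0$, contain each position independently with probability $1/N$. Call a set *bad* if two of its points share a window. Union bounds give

$$\Pr(S_0\text{ bad})\le2\theta,\qquad b_t:=\Pr(S_0\text{ bad},\ t\in S_0)\le6\theta/N.$$

Define $\pi$ from $\pi_0$ by deleting the mass of bad sets, adding $b_t$ to each singleton $\{t\}$, and adjusting the mass of $\emptyset$ so that the total is one. This adjustment is a decrease of at most $6\theta\le1/4\le\pi_0(\emptyset)$. So $\pi$ is a distribution with the required properties.

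Since $\pi_0(\{t\})\ge1/(eN)$, we have $\pi/\pi_0\le1+6e\theta$. The measure $\pi_0$ is a product with the same marginals as $\pi$. Therefore

$$H(\pi)=H(\pi_0)-\mathrm{KL}(\pi\|\pi_0)\ge\log N+1-\frac1N-6e\theta\ge\log N+1-24\theta.$$

Letting $q,\ell\to\infty$ proves (a). ∎

**Proof of Theorem 3(b).**

*The template.* Let $p_j=\lfloor j(s-1)/(k-1)\rfloor$. Since $(k-1)h\le s-1$,

$$p_{j+1}-p_j\ge h,\qquad p_{j+k-1}-p_j=s-1,\qquad p_{j+k}-p_j\ge r.\tag{14}$$

Write $p(a,b)=(p_a,p_b)$. For an integer $\ell$, put

$$\Lambda=\{(a,b)\in\{0,\dots,\ell+k-2\}^2:a\equiv b\bmod k\},\qquad|\Lambda|\le(\ell+2k)^2/k.$$

For $i\in\{0,\dots,\ell-1\}^2$, let $S_i=\Lambda\cap(i+\{0,\dots,k-1\}^2)$. This set has exactly one point in each row and each column of its block. So the sets $S_i$ are distinct, have $k$ points each, and cover $\Lambda$.

By (14), the indices $\lambda$ whose points $p(\lambda)$ fall in a given $r\times r$ square form a rectangle with sides at most $k$. That rectangle contains either at most $k-1$ points of $\Lambda$, or exactly the points of one $S_i$.

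Take a prime $q\ge|\Lambda|$, and assign distinct elements of $\mathbb F_q$ to the points of $\Lambda$. Let $\mathcal C\subseteq\mathbb F_q^\Lambda$ consist of the evaluations of polynomials of degree at most $k-2$. Any $k-1$ coordinates of a uniform codeword are independent and uniform, and they determine the codeword.

*The task.* The background is uniform on $\mathbb F_q$, and the label is uniform on $\mathbb F_q^\Lambda$. To draw an object of class $y$, choose $i$ and $\zeta\in\mathcal C$ uniformly. For $\lambda\in S_i$, give the patch the value $y_\lambda+\zeta_\lambda$ at $p(\lambda)-p(i)$. These positions lie in the patch by (14). All other pixels are independent and uniform.

Lemma 6 shows that the MI conditional on any value of $(T,i)$ is $\log q$. Hence

$$I\ge\log q-H(T,i)=\log q-\log(N\ell^2).$$

*The bound on $I_r$.* Let $Z=T-p(i)$. Since $(T,i)$ is independent of $Y$, we have $I(X;Y\mid Z=z)\le\log q$ for every $z$.

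Call $z$ *interior* if $z+p(i')\in\mathcal T$ for all $i'$. Each $Z+p(i')$ is within distance $\ell s$ of $T$. So $Z$ fails to be interior with probability at most $4\ell s/(n-s+1)$.

Given an interior $z$, the index $i$ is uniform, and the image on $z+p(\Lambda)$ equals $Y+\xi$. The noise has law $\nu=\ell^{-2}\sum_i\nu_i$, where $\nu_i$ is a uniform codeword on $S_i$ and independent uniform symbols elsewhere. Compare it with

$$\nu'=(1-\ell^{-2})\,\mathrm{Unif}(\mathbb F_q^\Lambda)+\ell^{-2}\,\mathrm{Unif}(\mathcal C).$$

On any set of at most $k-1$ coordinates, both laws are uniform. On $S_i$, each $\nu_{i'}$ with $i'\ne i$ is uniform, because $|S_i\cap S_{i'}|\le k-1$. So the two laws also agree on $S_i$, and hence on every window.

Convexity gives $\operatorname{def}(\nu')\le\ell^{-2}|\Lambda|\log q$. Applying Lemma 6 and averaging over $Z$, we obtain

$$I_r\le\Big(\frac{(\ell+2k)^2}{k\ell^2}+\frac{4\ell s}{n-s+1}\Big)\log q.$$

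Choose $\ell$ so that the first term is at most $1/k+\varepsilon/2$. Then choose $c\ge\max\{\ell^2,|\Lambda|\}$ so that the second term is at most $\varepsilon/2$ for all $n\ge c$. This proves (b). ∎

**Proof of Theorem 3(c).** Let the label and the background be uniform on $\mathbb F_q$. Let the object be uniform subject to two fixed opposite corners having difference $y$. Then $I\ge I(X;Y\mid T)-H(T)=\log q-\log N$.

No window contains both corners, so each $X_W$ is independent of $Y$. Thus $\hat I(f)$ is unchanged when $Y$ is replaced by an independent copy. It follows that $\hat I(f)\le0$ for every $f$, and $I_r=0$. ∎
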